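\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm, cite}
\usepackage{float, algorithm}
\usepackage[colorlinks=true, linkcolor=black, urlcolor=black, citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A short convergence proof for the boosted second-order convex splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen, Shang and Sun showed that, under a Kurdyka--\L ojasiewicz (KL) assumption, the iterates of their boosted and preconditioned BDF2/Adams--Bashforth splitting algorithm have finite length and converge to a critical point. They treat smooth and nonsmooth energies separately, each through its own auxiliary function of two variables. We give one short proof of both theorems, for the full range of parameters. The KL inequality is applied to the energy alone, and the desingularizing function is evaluated at the tail sum of the squared steps. A two-case inequality shows that the length traveled near any cluster point is finite, and a finite cover ends the proof. The same inequality gives the local convergence rates. No abstract convergence theorem, KL calculus rule or uniformization lemma is used.
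\end{abstract}

\paragraph{MSC codes.} 65K10, 90C26, 49J52.

\section{Introduction}\label{sec:intro}
The subject of this paper is a splitting method for the nonconvex problem
\begin{equation}\label{eq:problem}
    \min_{u\in X} E(u)=H(u)+F(u)
\end{equation}
on a finite-dimensional real Hilbert space $X\ne\{0\}$. We keep the standing hypotheses of Shen, Shang and Sun \cite{SSS}. The function $H:X\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and convex. The function $F:X\to\mathbb{R}$ has an $L$-Lipschitz gradient $f=\nabla F$, with $L>0$. The energy $E$ is level-bounded, which means that its sublevel sets are bounded.

The method comes from the flow $u'\in-\partial H(u)-f(u)$ and its second-order implicit-explicit discretization \cite{ARW,ShenYang}, normalized in \cite{SSS} as
\begin{equation}\label{eq:imex}
    0\in\frac{2}{3\delta t}(3u^{n+1}-4u^n+u^{n-1})+\partial H(u^{n+1})+2f(u^n)-f(u^{n-1}).
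\end{equation}
To this scheme Shen, Shang and Sun add a proximal term that encodes a preconditioner \cite{DS}, and the line search of the boosted difference-of-convex algorithm \cite{AFV}. Let $E^n=H^n-F^n$, where
\begin{equation}\label{eq:En}
\begin{aligned}
    H^n(u)&=H(u)+\frac{1}{\delta t}\|u-u^n\|^2,\\
    F^n(u)&=\frac{1}{3\delta t}\|u-u^{n-1}\|^2-F(u)-\langle f(u^n)-f(u^{n-1}),u-u^{n-1}\rangle .
\end{aligned}
\end{equation}
Let $M$ be self-adjoint and positive semidefinite, write $\|z\|_M^2=\langle Mz,z\rangle$, and put $\hat u^n=u^n+\omega(u^n-u^{n-1})$ with a fixed $\omega\in\{0,\frac13\}$. An iteration first solves the strongly convex problem
\begin{equation}\label{eq:sub}
    y^n=\arg\min_u\Big\{H^n(u)-\langle\nabla F^n(u^n),u\rangle+\frac12\|u-\hat u^n\|_M^2\Big\}.
\end{equation}
It then moves beyond $y^n$ in the direction $d^n=y^n-u^n$, subject to an Armijo test:
\begin{equation}\label{eq:ls}
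    u^{n+1}=y^n+\lambda_nd^n,\qquad \hat E(u^{n+1})\le\hat E(y^n)-\alpha\lambda_n\|d^n\|^2 .
\end{equation}
Here $\hat E$ is either $E^n$ or $E$.

The main result of \cite{SSS} is that $\{u^n\}_n$ has finite length and converges to a critical point of $E$. It comes in two versions. Theorem~1 there concerns $\hat E=E^n$ and $\omega=0$, with $\nabla H$ Lipschitz. Theorem~3 concerns $\hat E=E$ and $\omega=\frac13$, with $H$ nonsmooth. They assume, respectively, the Kurdyka--\L ojasiewicz (KL) property of
\begin{equation}\label{eq:aux}
\begin{aligned}
    A(x,y)&=E(x)+\Big(\frac L2+\frac1{3\delta t}\Big)\|x-y\|^2,\\
    \tilde A(x,y)&=E(y)+\Big(\frac5{3\delta t}-L\Big)\|y-x\|^2+\frac56\|y-x\|_M^2 .
\end{aligned}
\end{equation}

Both proofs follow the template of \cite{AB,ABS,BST}, in the form developed for inertial methods in \cite{iPiano}. One proves descent and a subgradient bound for an auxiliary function on $X\times X$, derives a recursion between consecutive step lengths, and sums it. Since the KL inequality is local, the template also requires an induction that traps the iterates near a cluster point \cite{ABS,iPiano}, or a uniformization lemma \cite{BST}. Quoting an abstract theorem would shorten the text of \cite{SSS}, but would only move the recursion and the localization into the reference. Other analyses of nonmonotone methods apply the KL inequality to the objective itself. Those of \cite{QMLM,XLP} assume in advance that the errors in the descent inequality decay fast enough, and that of \cite{KL} relies on an averaged acceptance rule. We know of no proof for the present algorithm other than the one in \cite{SSS}.

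Our contribution is a single, shorter proof of both theorems, based on three simplifications. First, the whole memory of the scheme is collected in one vector, which is estimated by Young's inequality. This gives the same energy decay for both line searches, with no convexity argument for $F^n$. Second, we desingularize the tail sum $r_n$ of the squared steps instead of an auxiliary function. Its decrement is exactly a multiple of the square of the quantity that bounds $\dist(0,\partial E(y^n))$. The step lengths therefore telescope directly, and both the product space and the recursion drop out of the convergence argument. Third, the resulting bound can be summed over the visits to one KL neighborhood, whether or not they are consecutive. Neither a trapping induction nor a common desingularizing function is needed. As a by-product, the smoothness of $H$ turns out to be unnecessary for convergence with either line search.

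The ideas behind these steps have antecedents. Testing a BDF2 scheme with an increment and adding a quadratic term to the energy is standard \cite{ShenYang}, and for $\hat E=E^n$ our modified energy is the one used in \cite{SSS}. Deducing integrability on a set of times from a bound on the $L^2$ tail of the velocity is a device of Feireisl and Simondon \cite{FS} for parabolic equations. Our argument is a discrete version of it for a general desingularizing function. The role of the exponent $\frac12$ in absorbing quadratic terms is familiar from \cite{LP}, and a finite cover of the cluster set also underlies \cite[Lemma 6]{BST}. None of these results is invoked in the proofs.

Section~\ref{sec:alg} states the algorithm and proves the energy decay. Section~\ref{sec:conv} contains the global convergence theorem and the local rates. Section~\ref{sec:conclusion} concludes.

\section{Algorithm and energy estimates}\label{sec:alg}
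\subsection{Preliminaries}
We write $\partial$ for the limiting subdifferential and call $\bar x$ a critical point of $g$ if $0\in\partial g(\bar x)$. Three textbook facts are used \cite[Proposition 8.12, Exercise 8.8, Theorem 1.9]{RW}. For a convex function, $\partial$ is the subdifferential of convex analysis. If $Q$ is continuously differentiable, then $\partial(g+Q)=\partial g+\nabla Q$. A proper, lower semicontinuous, level-bounded function is bounded below. We also use the inequality
\begin{equation}\label{eq:descentlemma}
    F(x+z)\le F(x)+\langle f(x),z\rangle+\frac L2\|z\|^2,
\end{equation}
obtained by integrating $f$ along a segment.

\begin{definition}[KL function and KL exponent]\label{def:KL}
A proper lower semicontinuous function $g$ has the KL property at $\bar x$ if there are an open set $U\ni\bar x$, a number $\nu\in(0,\infty]$ and a continuous concave function $\psi:[0,\nu)\to[0,\infty)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\nu)$, such that
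\begin{equation}\label{eq:KL}
    \psi'\big(g(x)-g(\bar x)\big)\dist(0,\partial g(x))\ge1\qquad\text{if }x\in U\text{ and }0<g(x)-g(\bar x)<\nu .
\end{equation}
It has exponent $\theta\in[0,1)$ at $\bar x$ if $\psi(r)$ can be taken to be a multiple of $r^{1-\theta}$. It is a KL function if it has the KL property at each of its critical points.
\end{definition}

The KL hypotheses of \cite{SSS} pass to $E$ by restriction to the diagonal.

\begin{remark}\label{rem:diag}
Each function in \eqref{eq:aux} is $E$, in one of the variables, plus a positive definite quadratic form in $x-y$. Hence $\partial A(x,y)$ and $\partial\tilde A(x,y)$ are translates of $\partial E(x)\times\{0\}$ and $\{0\}\times\partial E(y)$, respectively, by vectors that are linear in $x-y$. For $G\in\{A,\tilde A\}$ this gives $G(x,x)=E(x)$ and $\dist(0,\partial G(x,x))=\dist(0,\partial E(x))$. So if $G$ is a KL function, then so is $E$, with the same $\psi$.
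\end{remark}

\subsection{The algorithm and its energy decay}
We retain the names MPCLS and NLS given to the two line searches in \cite{SSS}.

\begin{algorithm}[H]
\caption{The boosted convex splitting algorithm of \cite{SSS} (FlowBBAp for $\omega=0$, FlowBBApe for $\omega=\frac13$)}\label{alg:main}
\begin{enumerate}
\item Fix $u^{-1}=u^0\in X$, $\alpha>0$, $0<\delta t<\frac{2}{3L}$, and one of the variants
\[
\text{MPCLS: }\ \hat E=E^n,\ \omega=0;\qquad\qquad \text{NLS: }\ \hat E=E,\ \omega\in\{0,\tfrac13\}.
\]
\item For $n=0,1,2,\dots$, compute $y^n$ from \eqref{eq:sub}, and choose $\lambda_n\ge0$ and $u^{n+1}$ satisfying \eqref{eq:ls}.
\end{enumerate}
\end{algorithm}

The value $\lambda_n=0$ always passes the test, and it does not matter how $\lambda_n$ is found. In particular, the backtracking rules of \cite{SSS} are covered. We omit the stopping test $d^n=0$, since the convergence theorems concern infinite sequences. Note that $y^n$ and $u^{n+1}$ lie in $\dom E$ for all $n\ge0$. If $E(u^0)=+\infty$, the inequalities below that involve this value hold trivially.

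Set $a=\frac{2}{3\delta t}$, so that $a>L$. The bound on the line search step is the one in \cite{SSS}, except that we allow equality.

\begin{assumption}\label{ass:step}
For all $n$ we have $0\le\lambda_n\le\Lambda-1$, where $\Lambda>0$ is given by
\[
    \Lambda^2=\frac{4}{3\delta tL}-\frac12=\frac{2a}{L}-\frac12\quad\text{(MPCLS)},\qquad
    \Lambda^2=\frac{10-6\delta tL}{2+3\delta tL}=\frac{5a-2L}{a+L}\quad\text{(NLS)}.
\]
\end{assumption}

Since $a>L$, we have $\Lambda>1$ in both variants, and $\Lambda^2<5$ for NLS. Write $s^n=u^n-u^{n-1}$, so that $s^{n+1}=(1+\lambda_n)d^n$. Define the memory term $p^n$, a quadratic form $q$ and the modified energy $V_n$ by
\begin{gather*}
    p^n=as^n+\omega Ms^n-\big(f(u^n)-f(u^{n-1})\big),\\
    q(z)=\frac{a+L}{2}\|z\|^2+\frac\omega2\|z\|_M^2,\qquad V_n=E(u^n)+q(s^n).
\end{gather*}
The form $q$ is chosen so that, for every $z\in X$,
\begin{equation}\label{eq:young}
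    \langle p^n,z\rangle\le(a+L)\|s^n\|\|z\|+\omega\|s^n\|_M\|z\|_M\le q(s^n)+q(z).
\end{equation}

The first estimate treats the passage from $u^n$ to $y^n$ as a forward-backward step perturbed by $p^n$.

\begin{proposition}\label{prop:step}
Let $w^n=p^n-(3aI+M)d^n$. Then $w^n-f(u^n)\in\partial H(y^n)$, and
\begin{equation}\label{eq:step}
    E(y^n)+\Big(3a-\frac L2\Big)\|d^n\|^2+\|d^n\|_M^2\le E(u^n)+\langle p^n,d^n\rangle .
\end{equation}
In particular, $E(y^n)\le\tilde A(u^n,y^n)\le V_n$.
\end{proposition}
\begin{proof}
The optimality condition of \eqref{eq:sub} is
\[
    0\in\partial H(y^n)+3ad^n-as^n+2f(u^n)-f(u^{n-1})+M(d^n-\omega s^n)=\partial H(y^n)+f(u^n)-w^n .
\]
By convexity, $H(y^n)\le H(u^n)+\langle w^n-f(u^n),d^n\rangle$. Adding \eqref{eq:descentlemma} with $x=u^n$ and $z=d^n$ gives \eqref{eq:step}. The last assertion follows from \eqref{eq:step} and \eqref{eq:young}, because $3a-\frac L2-\frac{a+L}2=\frac{5}{3\delta t}-L>0$ and $1-\frac\omega2\ge\frac56$.
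\end{proof}

Taking the line search into account gives the decay over a full iteration.

\begin{lemma}\label{lem:decay}
Let Assumption~\ref{ass:step} hold, and put $c=\min\{\alpha,L\}(\Lambda-1)>0$. Then
\begin{equation}\label{eq:decay}
    V_{n+1}+c\|d^n\|^2\le V_n\qquad(n\ge0).
\end{equation}
For NLS, the number $\tilde A(u^n,y^n)$ lies between the two sides.
\end{lemma}
\begin{proof}
Let $\mu=1+\lambda_n\in[1,\Lambda]$, so that $s^{n+1}=\mu d^n$. We prove the assertions with $c$ replaced by
\[
    c_n=\alpha\lambda_n+L(\Lambda^2-\mu^2)\ge\alpha(\mu-1)+L(\Lambda-\mu)\ge c .
\]

For NLS, we have
\[
    V_{n+1}+c_n\|d^n\|^2\le E(y^n)+\Lambda^2q(d^n)\le\tilde A(u^n,y^n)\le V_n .
\]
The first inequality uses \eqref{eq:ls}, $q(s^{n+1})=\mu^2q(d^n)$ and $L\|d^n\|^2\le q(d^n)$. The second uses $\Lambda^2\frac{a+L}2=\frac5{3\delta t}-L$ and $\Lambda^2\frac\omega2\le\frac56$. The third is Proposition~\ref{prop:step}.

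For MPCLS, we have $\omega=0$. Expanding \eqref{eq:En} shows that $E^n(u^n+z)$ equals $E(u^n+z)+a\|z\|^2-\langle p^n,z\rangle$ up to a term independent of $z$. Thus \eqref{eq:ls} reads
\begin{equation}\label{eq:mpcls}
    E(u^{n+1})+a\|s^{n+1}\|^2-\langle p^n,s^{n+1}\rangle+\alpha\lambda_n\|d^n\|^2\le E(y^n)+a\|d^n\|^2-\langle p^n,d^n\rangle .
\end{equation}
By \eqref{eq:step} and $2a-\frac L2=L\Lambda^2$, the right side is at most $E(u^n)-L\Lambda^2\|d^n\|^2$. On the left, \eqref{eq:young} and the identity $a\|z\|^2=2q(z)-L\|z\|^2$ give
\[
    a\|s^{n+1}\|^2-\langle p^n,s^{n+1}\rangle\ge q(s^{n+1})-q(s^n)-L\mu^2\|d^n\|^2 .
\]
Substituting both bounds yields $V_{n+1}+c_n\|d^n\|^2\le V_n$.
\end{proof}

\section{Global convergence of the splitting scheme}\label{sec:conv}
The two variants can now be treated together. For $n\ge1$, define
\[
    \rho_n=\big(\|d^{n-1}\|^2+\|d^n\|^2\big)^{1/2},\qquad r_n=\frac c4\sum_{k\ge n}\rho_k^2 .
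\]
We first record what follows from the energy decay without any KL assumption.

\begin{lemma}\label{lem:tail}
Under Assumption~\ref{ass:step}, the following hold.
\begin{itemize}
\item[\rm(i)] $V_n$ decreases to a finite limit $\zeta$, the sequences $\{u^n\}_n$ and $\{y^n\}_n$ are bounded, and $\sum_n\rho_n^2<\infty$.
\item[\rm(ii)] There is $C>0$ such that, for all $n\ge1$,
\begin{equation}\label{eq:two}
    \dist(0,\partial E(y^n))\le C\rho_n,\qquad 2r_n\le E(y^n)-\zeta+C^2\rho_n^2 .
\end{equation}
\item[\rm(iii)] $E(y^n)\to\zeta$, and every cluster point $\bar u$ of $\{y^n\}_n$ is a critical point of $E$ with $E(\bar u)=\zeta$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:decay}, $V_n$ decreases and $-\infty<\inf E\le E(u^n)\le V_n\le V_1<\infty$ for $n\ge1$. So $\zeta$ is finite and $\{u^n\}_n$ is bounded. Summing \eqref{eq:decay} gives $c\sum_{k>n}\|d^k\|^2\le V_{n+1}-\zeta$, which implies the remaining claims.

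(ii) The vectors $d^n$, $s^n$ and $s^{n+1}$ have norm at most $\Lambda\rho_n$. Hence $p^n$ and $w^n$ are $O(\rho_n)$, uniformly in $n\ge1$. The first bound follows from $w^n+f(y^n)-f(u^n)\in\partial E(y^n)$. The line search test, namely \eqref{eq:ls} for NLS and \eqref{eq:mpcls} for MPCLS, gives $V_{n+1}\le E(y^n)+O(\rho_n^2)$. Therefore
\[
    2r_n\le c\rho_n^2+c\sum_{k>n}\|d^k\|^2\le c\rho_n^2+V_{n+1}-\zeta\le E(y^n)-\zeta+O(\rho_n^2).
\]

(iii) By \eqref{eq:two} and Proposition~\ref{prop:step}, $\zeta-C^2\rho_n^2\le E(y^n)\le V_n$, so $E(y^n)\to\zeta$. Along a subsequence with $y^n\to\bar u$, we have $u^n\to\bar u$, $w^n\to0$ and $H(y^n)\to\zeta-F(\bar u)$. Passing to the limit in the subgradient inequality for $w^n-f(u^n)\in\partial H(y^n)$ gives
\[
    H(x)\ge\zeta-F(\bar u)-\langle f(\bar u),x-\bar u\rangle\qquad(x\in X).
\]
The choice $x=\bar u$ shows $E(\bar u)\ge\zeta$, and lower semicontinuity shows $E(\bar u)\le\zeta$. The displayed inequality now says that $-f(\bar u)\in\partial H(\bar u)$.
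\end{proof}

We come to the main theorem. Its essential assertion is (iii).

\begin{theorem}\label{thm:main}
Let $\{u^n\}_n$ and $\{y^n\}_n$ be produced by either variant of Algorithm~\ref{alg:main} under Assumption~\ref{ass:step}. Suppose that at least one of $E$, $A$, $\tilde A$ is a KL function. Then:
\begin{itemize}
\item[\rm(i)] $\dist(0,\partial\tilde A(u^n,y^n))\to0$. If $H$ is continuously differentiable, also $\nabla A(u^{n+1},u^n)\to0$.
\item[\rm(ii)] $\{u^n\}_n$ is bounded. The sequence $\{A(u^{n+1},u^n)\}_n$ for MPCLS, and the sequence $\{\tilde A(u^n,y^n)\}_n$ for NLS, decreases to a finite limit.
\item[\rm(iii)] $\sum_{n\ge0}\|u^{n+1}-u^n\|<\infty$, and $\{u^n\}_n$ converges to a critical point $u^*$ of $E$.
\end{itemize}
\end{theorem}
\begin{proof}
We begin with (iii). By Remark~\ref{rem:diag}, $E$ is a KL function. Fix a cluster point $\bar u$ of $\{y^n\}_n$. By Lemma~\ref{lem:tail}(iii), it is critical and $E(\bar u)=\zeta$. Take $U$, $\nu$ and $\psi$ from Definition~\ref{def:KL} for $E$ at $\bar u$, and consider the increasing concave function
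\[
    \phi(r)=\psi(r)+2\sqrt r,\qquad 0\le r<\nu .
\]
Choose $N\ge1$ such that $r_n<\nu$ and $E(y^n)-\zeta<\nu$ for all $n\ge N$. We claim that
\begin{equation}\label{eq:key}
    C\rho_n\,\phi'(r_n)\ge1\qquad\text{whenever }n\ge N,\ y^n\in U\text{ and }r_n>0 .
\end{equation}
Indeed, \eqref{eq:two} shows that $r_n\le C^2\rho_n^2$ or $r_n\le E(y^n)-\zeta$. In the first case, $C\rho_n\phi'(r_n)\ge C\rho_n/\sqrt{r_n}\ge1$. In the second case, since $\psi'$ is nonincreasing, \eqref{eq:two} and \eqref{eq:KL} give
\[
    C\rho_n\,\phi'(r_n)\ge\dist(0,\partial E(y^n))\,\psi'\big(E(y^n)-\zeta\big)\ge1 .
\]

For the indices in \eqref{eq:key}, concavity and the identity $r_n-r_{n+1}=\frac c4\rho_n^2$ imply
\[
    \phi(r_n)-\phi(r_{n+1})\ge\frac c4\rho_n^2\,\phi'(r_n)\ge\frac{c}{4C}\rho_n .
\]
The left side is nonnegative for every $n\ge N$, and $\rho_n=0$ if $r_n=0$. Summation therefore gives
\begin{equation}\label{eq:length}
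    \sum_{k\ge n,\ y^k\in U}\rho_k\le\frac{4C}{c}\,\phi(r_n)<\infty\qquad(n\ge N).
\end{equation}
Finitely many such open sets $U$ cover the compact set of cluster points of the bounded sequence $\{y^n\}_n$. Their union contains $y^n$ for all large $n$, since otherwise there would be a cluster point outside it. Hence $\sum_n\rho_n<\infty$. As $\|u^{n+1}-u^n\|\le\Lambda\rho_n$, the sequence $\{u^n\}_n$ has finite length. Its limit $u^*$ is also the limit of $y^n=u^n+d^n$, so it is critical.

For (i), use the description of $\partial\tilde A$ and $\partial A$ in Remark~\ref{rem:diag}. With \eqref{eq:two} it gives $\dist(0,\partial\tilde A(u^n,y^n))=O(\rho_n)$. If $H$ is continuously differentiable, then $\nabla A(u^{n+1},u^n)\to\nabla A(u^*,u^*)=0$. Assertion (ii) follows from Lemmas~\ref{lem:decay} and~\ref{lem:tail}(i), because $A(u^{n+1},u^n)=V_{n+1}$ for MPCLS and $V_{n+1}\le\tilde A(u^n,y^n)\le V_n$ for NLS.
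\end{proof}

\begin{remark}\label{rem:strength}
Theorem~1 of \cite{SSS} is the MPCLS case with $A$ a KL function, $\nabla H$ Lipschitz and $\sup_n\lambda_n<\Lambda-1$. Theorem~3 of \cite{SSS} is the NLS case with $\omega=\frac13$, $\tilde A$ a KL function and $\lambda_n<\min\{\Lambda,\sqrt5\}-1$. Both are thus contained in Theorem~\ref{thm:main}, each with all three of its conclusions. The choice $M=0$, $\lambda_n\equiv0$ gives the convergence of the plain scheme \eqref{eq:imex}.
\end{remark}

The local rates can be read off from \eqref{eq:key} and \eqref{eq:length}. They reduce to a one-step scalar recursion of a standard kind (compare \cite{AB,FGP}).

\begin{theorem}[Local convergence rate]\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, suppose that $E$ has exponent $\theta\in[0,1)$ at $u^*$.
\begin{itemize}
\item[\rm(i)] If $\theta\le\frac12$, then $\|u^n-u^*\|=O(\eta^n)$ for some $\eta\in(0,1)$.
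\item[\rm(ii)] If $\theta>\frac12$, then $\|u^n-u^*\|=O\big(n^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
If some $r_n$ vanishes, the iterates are eventually constant. Otherwise take $\bar u=u^*$ in the preceding proof, so that $y^n\in U$ for all large $n$. With $\vartheta=\max\{\theta,\frac12\}$, we have $\phi(r)=O(r^{1-\vartheta})$ and $\phi'(r)=O(r^{-\vartheta})$ as $r\downarrow0$. By \eqref{eq:length} and \eqref{eq:key}, there is $\kappa\in(0,1)$ such that, for large $n$,
\[
    \|u^n-u^*\|\le\Lambda\sum_{k\ge n}\rho_k=O(r_n^{1-\vartheta}),\qquad r_n-r_{n+1}=\frac c4\rho_n^2\ge\kappa r_n^{2\vartheta}.
\]
If $\theta\le\frac12$, then $r_{n+1}\le(1-\kappa)r_n$, which gives (i). If $\theta>\frac12$, the convexity of $r\mapsto r^{1-2\theta}$ gives
\[
    r_{n+1}^{1-2\theta}-r_n^{1-2\theta}\ge(2\theta-1)r_n^{-2\theta}(r_n-r_{n+1})\ge(2\theta-1)\kappa .
\]
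Hence $r_n=O(n^{-1/(2\theta-1)})$, which gives (ii).
\end{proof}

\begin{remark}
Theorem~2 of \cite{SSS} and its nonsmooth analogue assume that $A$ or $\tilde A$ has exponent $\theta$. By Remark~\ref{rem:diag}, $E$ then has the same exponent, so Theorem~\ref{thm:rate} recovers their rates for $\theta\in(0,1)$. Their remaining case, finite termination for $\theta=0$, is vacuous. Indeed, at $(u^*,u^*+z)$ the function $A$ exceeds $A(u^*,u^*)$ by a positive definite quadratic form in $z$ and has a subgradient of size $O(\|z\|)$. Letting $z\to0$ in \eqref{eq:KL} forces $\theta\ge\frac12$. The same argument applies to $\tilde A$ at $(u^*+z,u^*)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The smooth and nonsmooth convergence theorems of \cite{SSS}, together with their rates, follow from one energy estimate and the two-case inequality \eqref{eq:key}. The coefficients of the scheme, the preconditioner and the line search serve only to establish Lemma~\ref{lem:tail}. The finite length argument uses nothing else about the algorithm, apart from the bound of the steps by a multiple of $\rho_n$. It should therefore also be useful for implicit-explicit schemes of higher order, with more increments included in $\rho_n$, whenever an analogue of that lemma is available.

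\end{document}
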